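# Exact Minimax Rates for Deep Scalar-on-Function Regression on Every Fixed Grid and on Random Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax prediction risk for discretely observed curves in the two scalar-on-function models of Liu and Chatla (2026), and we attain it with ReLU networks. For curves of smoothness $m_1>3/2$ and an arbitrary fixed grid, the discretization error in the worst case over their admissible bases is an explicit function of the squared and cubed spacings. With $M$ spacings, the error in the multiple-index model has order $M^{-4m_1/3}$ on the best fixed grids and $M^{-2m_1}$ on random grids. The earlier bound was at best $M^{-2}$ for both designs. The same separation holds in the continuous functional model. We also sharpen the general excess risk bound, remove all logarithmic losses from both applications, and replace sub-Gaussian noise by one moment of order $r\in(1,2]$. Every term in the resulting rates has a matching lower bound.

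## 1 Introduction

In scalar-on-function regression, a number is predicted from curves that are recorded at finitely many times. Accuracy is therefore limited by the sample size $n$ and by the sampling grids. A complete theory should give the exact cost of each.

For fully observed curves, Meister (2016) finds the logarithmic minimax rate for Hölder functionals, and Shi et al. (2025) reach it with sparse deep neural networks (DNNs) up to a power of $\log\log n$. Chen et al. (2011) obtain polynomial rates under index structure. Liu and Chatla (2026) treat both models with fully connected DNNs and discrete observations. They bound the excess risk by statistical, truncation, discretization and approximation terms, but their lower bounds do not involve the grid. Optimal rates from discrete data are known for linear problems, including mean estimation (Cai and Yuan, 2011) and functional linear regression (Yan and Yao, 2026). In approximation theory, Krieg and Ullrich (2021) show that random points are optimal up to logarithms for bounded bases. Krieg and Sonnleitner (2024) characterize good point sets for classical Sobolev spaces through norms of the distance to the set.

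We work in the framework of Liu and Chatla (2026) and make three contributions.

(i) We find the sharp discretization error of every fixed grid and of random grids. Over the admissible bases, random grids are polynomially better than any fixed grid of the same size. The main tool is a basis, with universal regularity constants, in which a given grid misses a large smooth function.

(ii) We obtain the minimax risk of both models up to constants, jointly in $n$, the grid and the noise moment. Equal-width and bottleneck networks attain it.

(iii) We prove the general excess risk bound with one logarithm instead of three. It covers infinite-variance noise and a separate grid for each component, two extensions that Liu and Chatla (2026) leave open.

The table compares the bounds for finite-variance noise and quasi-uniform or random grids. The notation is defined below, with $s=m_1+m_2$ and $\varrho_n=n^{-2s/(2s+1)}+n^{-2p/(2p+d)}$.

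| Term | Liu and Chatla (2026) | This paper |
|---|---|---|
| General statistical error ($S\le n^3$) | $SL(\log n)^3/n$ | $SL\log n/n$ |
| Continuous model, full curves | $(\log n)^{-2m_1\gamma}(\log\log n)^{4m_1\gamma}$ | $(\log n)^{-2m_1\gamma}$ |
| Continuous model, discretization | $D^{3\gamma}M^{-2\gamma}$ | $M^{-4m_1\gamma/3}$ fixed, $M^{-2m_1\gamma}$ random |
| Index model, full curves | $\varrho_n(\log n)^{\max(5,4p+8p/d)}$ | $\varrho_n$ |
| Index model, discretization | $(\sum_{k\le D}k^{1-m_2})^2M^{-2}$ | $M^{-4m_1/3}$ fixed, $M^{-2m_1}$ random |

Section 2 gives the estimator and the general bounds. Sections 3 and 4 treat the two models, and Section 5 lists limitations. All proofs are in Appendix A.

## 2 General Framework

Let $(Y_i,\boldsymbol X_i)$, $i\le n$, be i.i.d. copies of $(Y,\boldsymbol X)$, where $n\ge3$, $\boldsymbol X=(X_1,\dots,X_q)$ consists of curves on $[0,1]$, and
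$$Y=F_0(\boldsymbol X)+\epsilon .$$
The curve $X_{ij}$ is observed on a grid $T_{ij}$ of the form $\{0=t_0<\dots<t_M=1\}$, where $M$ may depend on $(i,j)$.

Let $\{\varphi_k\}$ be a known orthonormal basis of $L_2[0,1]$, and let $\Pi_K$ project onto its first $K$ elements. For real $m$, put $\|x\|_{\mathcal H^m}^2=\sum_kk^{2m}\langle x,\varphi_k\rangle^2$. All curves below have absolutely summable coefficients and are identified with their uniformly convergent series. Throughout, $m_1>3/2$. Constants $c,C>0$ depend only on the fixed parameters in the assumptions, and never on $n$ or the grids.

### 2.1 Deep Neural Network

Let $\sigma(x)=\max(x,0)$. We write $\mathcal F(S,L,R)$ for the fully connected ReLU networks of a given architecture with $S$ parameters and $L$ hidden layers, with output clipped to $[-R,R]$. An equal-width (EW) network has $W$ units in each hidden layer. A bottleneck-equal-width (BEW) network has one narrower layer in front of these.

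We call $V\ge\log n$ a *complexity bound* for a class $\mathcal G$ if, on any $2n$ inputs, at most $e^V$ members of $\mathcal G$ form a $1/n$-net of $\mathcal G$ in the maximum norm.

### 2.2 Functional Deep Network Estimation

**Assumption A1.** (i) $\mathbb E(\epsilon\mid\boldsymbol X)=0$ and $\mathbb E(|\epsilon|^r\mid\boldsymbol X)\le C_\epsilon^r$ for some $r\in(1,2]$. We put $r'=r/(r-1)$. (ii) $|F_0|\le R$. (iii) The vectors $(T_{i1},\dots,T_{iq})$ are independent across $i$ and independent of the sample.

**Assumption A2.** Each $\varphi_k$ is continuously differentiable, with $\|\varphi_k\|_\infty\le B$ and $\|\varphi_k'\|_\infty\le Bk$.

**Assumption A3.** Each grid follows one of two designs. (i) (Fixed design) It is deterministic and otherwise arbitrary. (ii) (Random design) Its interior consists of $M-1$ i.i.d. points from an unknown density $\omega$ with $0<c_\omega\le\omega\le C_\omega$.

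Assumption A2 is the basis condition of Liu and Chatla (2026). Assumptions A1 and A3 drop their requirements of sub-Gaussian noise, one grid per subject, and quasi-uniform spacings.

For a fixed grid, let $\Sigma_a=\sum_{\nu=1}^M(t_\nu-t_{\nu-1})^a$. Two numbers describe the quality of a grid:
$$
\begin{array}{lll}
\text{fixed design:}&\lambda_1(T)=\Sigma_3^{2m_1/3},&\lambda_2(T)=\Sigma_2^2\,\Sigma_3^{2m_1/3-1};\\[2pt]
\text{random design:}&\lambda_1(T)=M^{-2m_1},&\lambda_2(T)=M^{-2m_1}.
\end{array}\tag{2.1}
$$
Both are set to zero for a fully observed curve. Since $\Sigma_a\ge M^{1-a}$, every fixed grid has $\lambda_1,\lambda_2\ge M^{-4m_1/3}$. Quasi-uniform grids attain this order.

**Network inputs.** We replace the trapezoidal rule by a linear reconstruction $\mathcal R_Tx$. For a fixed grid, $\mathcal R_Tx$ is the function of least $\mathcal H^{m_1}$ norm that agrees with $x$ on $T$.

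For a random grid, shuffle the interior points and start from $\widehat x=0$. Stage $l=0,1,\dots$ sets $K=2^l$ and uses $AK$ new points. Each point $\tau$ produces the update
$$\widehat x\leftarrow\widehat x+\frac{\alpha}{K}\{x(\tau)-\widehat x(\tau)\}\Phi_\tau,\qquad \Phi_\tau=\sum_{k\le K}\varphi_k(\tau)\varphi_k. \tag{2.2}$$
Here $\alpha=c_\omega/(4B^2C_\omega)$, and $A$ is the least integer with $e^{-A\alpha c_\omega/2}\le4^{-m_1-1}$. The output $\mathcal R_Tx$ is $\widehat x$ after the last complete stage. This combines the multilevel idea of Krieg (2019) with randomized Kaczmarz steps (Strohmer and Vershynin, 2009), and it does not use $\omega$ itself.

Let $\widehat{\boldsymbol\xi}_i\in\mathbb R^{qD}$ collect the first $D$ coefficients of the curves $\mathcal R_{T_{ij}}X_{ij}$, and let $\boldsymbol\xi_i$ collect the exact ones. The excess risk of a deterministic $f$ is
$$\mathcal E(f)=\frac1n\sum_{i=1}^n\mathbb E\,|f(\widehat{\boldsymbol\xi}_i)-F_0(\boldsymbol X_i)|^2 .$$
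Evaluated at an estimator, this is the risk studied by Liu and Chatla (2026).

**Fitting.** For $z\in\mathbb R^n$ with order statistics $z_{(i)}$, let $\mathsf T_{k_0}(z)=n^{-1}\sum_{k_0<i\le n-k_0}z_{(i)}$. Put
$$\Gamma(f,g)=\mathsf T_{k_0}\Big(\big\{(Y_i-f(\widehat{\boldsymbol\xi}_i))^2-(Y_i-g(\widehat{\boldsymbol\xi}_i))^2\big\}_{i\le n}\Big).$$
The estimator $\widehat f$ minimizes $\sup_{g\in\mathcal G}\Gamma(f,g)$ over $f\in\mathcal G$, up to an error $1/n$. This trimmed criterion is due to Oliveira and Resende (2023), who analyze convex classes under a small-ball condition. For $k_0=0$ it is least squares. For networks, restricting the free parameters to rational values settles measurability.

**Theorem 1.** *Suppose that Assumption A1 holds. Let $\mathcal G$ be a class of functions bounded by $R$ with complexity bound $V$, and let $k_0=\lceil3V\rceil$. With probability at least $1-Ce^{-V}$,*
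$$\mathcal E(\widehat f)\le C\Big\{(V/n)^{2/r'}+\inf_{g\in\mathcal G}\mathcal E(g)\Big\}.$$
*For $\mathcal G=\mathcal F(S,L,R)$ one may take $V=CSL\log(nS)$, and then*
$$\mathcal E(\widehat f)\le C\Big\{\Big(\frac{SL\log(nS)}{n}\Big)^{2/r'}+\mathcal E_{tr}+\mathcal E_{dis}+\mathcal E_{app}\Big\}.$$
*If the noise is conditionally sub-Gaussian, both bounds hold with $r'=2$ for least squares.*

Here we identify a coefficient vector with the corresponding curves. The terms $\mathcal E_{tr}$, $\mathcal E_{dis}$ and $\mathcal E_{app}$ are the mean squares, averaged over $i$, of $F_0(\boldsymbol X_i)-F_0(\boldsymbol\xi_i)$, of $F_0(\boldsymbol\xi_i)-F_0(\widehat{\boldsymbol\xi}_i)$, and of $F_0(\widehat{\boldsymbol\xi}_i)-g(\widehat{\boldsymbol\xi}_i)$ minimized over $g\in\mathcal G$. The proof applies equally to trapezoidal inputs, so it sharpens Theorem 1 of Liu and Chatla (2026) for their own estimator. For vector covariates, Fan et al. (2024) and Ding et al. (2025) study DNNs under heavy-tailed noise using the Huber loss.

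The next theorem controls the reconstruction. Its second part concerns random curves with
$$\mathbb E\langle X,b\rangle^2\le R^2\|b\|_{\mathcal H^{-m_1}}^2\quad\text{for all }b\in L_2[0,1].\tag{2.3}$$

**Theorem 2.** *Suppose that Assumptions A2 and A3 hold.*

*(i) For every $x\in\mathcal H^{m_1}$, $\ \mathbb E\|x-\mathcal R_Tx\|_2^2\le C\lambda_1(T)\|x\|_{\mathcal H^{m_1}}^2$.*

*(ii) If $X$ is independent of $T$ and satisfies (2.3), then $\mathbb E\langle X-\mathcal R_TX,b\rangle^2\le C\lambda_2(T)\|b\|_\infty^2$ for every bounded $b$.*

Neither bound involves $D$. Keeping more coefficients therefore does not enlarge our discretization terms.

## 3 Application I – Continuous Functional Model

We first assume only continuity of the regression functional.

**Assumption B1.** For some $\gamma\in(0,1]$ and all $\boldsymbol x,\tilde{\boldsymbol x}$, $\ |F_0(\boldsymbol x)-F_0(\tilde{\boldsymbol x})|\le R(\sum_j\|x_j-\tilde x_j\|_2^2)^{\gamma/2}$.

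**Assumption B2.** $\mathbb E\|X_j\|_{\mathcal H^{m_1}}^2\le R^2$ for each $j$.

Let $\mathcal P_1$ be the class of laws satisfying A1(i)–(ii), B1 and B2. For $r=2$ and $C_\epsilon=1$, this is the class in the lower bound of Liu and Chatla (2026). Their upper bound also needs sub-Gaussian coefficients with summable correlations.

For lower bounds, $T$ denotes either one fixed grid shared by all curves, or independent uniform random grids with a common $M$. Define
$$\mathfrak R_n(\mathcal P,T)=\sup_{\{\varphi_k\}}\ \inf_{\widehat F}\ \sup_{P\in\mathcal P}\mathbb E\,|\widehat F-F_0(\boldsymbol X^*)|^2 .$$
The first supremum is over bases satisfying A2. The predictor $\widehat F$ may use the basis, the training data, and the grids and recorded values of an independent test subject $\boldsymbol X^*$. Below, $B_0$ is a universal constant.

**Theorem 3.** *(i) Suppose that Assumptions A1–A3, B1 and B2 hold. Take the EW class with $D=\lceil c_0\log n\rceil$, $W=\lceil n^{1/4}\rceil$ and $L=\lceil\log n\rceil$, where $c_0$ is a small constant. With probability at least $1-C/n$, the estimator of Theorem 1 satisfies*
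$$\mathcal E(\widehat f_{\rm EW})\le C\Big\{(\log n)^{-2m_1\gamma}+\frac1n\sum_{i,j}\lambda_1(T_{ij})^\gamma\Big\}.$$
*(ii) If $B\ge B_0$, then for every fixed grid and for the random design,*
$$\mathfrak R_n(\mathcal P_1,T)\asymp(\log n)^{-2m_1\gamma}+\lambda_1(T)^\gamma .$$

The first term is the rate that Meister (2016) attains with kernels. The network reaches it because we approximate $F_0$ on Sobolev ellipsoids instead of on a cube. The second term shows that a fixed grid matters only through the sum of its cubed spacings. The fully observed rate requires $M\gtrsim\log n$ random points, but $M\gtrsim(\log n)^{3/2}$ fixed points.

## 4 Application II – Functional Multiple-index Model

Now let $F_0(\boldsymbol X)=h_0(\boldsymbol U)$. The vector $\boldsymbol U\in\mathbb R^d$ has entries $U_{jk}=\langle X_j,\beta_{jk}\rangle$ for $k\le d_j$, and $d=\sum_jd_j$.

**Assumption C1.** For an integer $p\ge1$, the partial derivatives of $h_0$ of orders $0,\dots,p$ are bounded by $R$.

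**Assumption C2.** Each $X_j$ satisfies (2.3), and $\mathbb E|\boldsymbol U|^\kappa\le R^\kappa$ for some $\kappa>2p$.

**Assumption C3.** $\|\beta_{jk}\|_{\mathcal H^{m_2}}\le R$ for all $j,k$, where $m_2>1/2$.

These conditions follow from those of Liu and Chatla (2026) once $R$ is large enough. Their bounds on the mean, the variances and the correlations give (2.3) by Schur's test. Their sub-Gaussian coefficients give all moments of $\boldsymbol U$. The threshold $\kappa>2p$ is familiar from regression with unbounded vector covariates (Kohler et al., 2009). Let $\mathcal P_2$ be the class defined by A1(i)–(ii) and C1–C3.

Put $s=m_1+m_2$, $\eta_k=k^{m_1}D^{-s-1/2}$, and
$$\mathcal A_D=\Big\{a\in\mathbb R^D:\ a_k\in\eta_k\mathbb Z,\ \sum_{k\le D}k^{2m_2}a_k^2\le R^2\Big\}.$$
On input $(v_1,\dots,v_q)$, the first layer of our BEW class has the $2d$ units $\sigma(\pm a_{jk}^\top v_j)$ with $a_{jk}\in\mathcal A_D$. It is followed by $L$ unrestricted layers of width $27d+33$.

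**Theorem 4.** *(i) Suppose that Assumptions A1–A3 and C1–C3 hold. The BEW class has complexity bound $V=C(D+L^2+L\log n)$, and with probability at least $1-C/n$,*
$$\mathcal E(\widehat f_{\rm BEW})\le C\Big\{\Big(\frac Vn\Big)^{2/r'}+D^{-2s}+\frac1n\sum_{i,j}\lambda_2(T_{ij})+L^{-4p/d}\Big\}.$$
*(ii) If $B\ge B_0$, then for every fixed grid and for the random design,*
$$\mathfrak R_n(\mathcal P_2,T)\asymp n^{-\frac{2s}{r's+1}}+n^{-\frac{2p}{r'p+d}}+\lambda_2(T).$$
*The estimator attains this rate with $D\asymp n^{1/(r's+1)}$ and $L^2\asymp n^{d/(r'p+d)}$.*

The three terms in (ii) are the costs of the index functions, the link and the grid. The lower bound for the grid uses independent Gaussian coefficients, so it also holds under the stronger assumptions of Liu and Chatla (2026). For vector covariates and Gaussian noise, Nagler (2026) obtains DNN rates without logarithms.

As an example, take $r=2$, $m_1=2$, $m_2=1$ and $p\ge3d$, so that the fully observed rate is $n^{-6/7}$. The earlier bound needs $M$ of order $n^{4/7}$, up to logarithms. By Theorem 4, the necessary and sufficient order is $n^{9/28}$ for equispaced grids and $n^{3/14}$ for random grids.

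**Remark 1 (Role of the basis).** The separation between the designs concerns the worst basis allowed by A2. Suppose in addition that $\|g'\|_2\le C\|g\|_{\mathcal H^1}$, as for the trigonometric basis. If $g$ vanishes on a grid with largest spacing $h$ and $\|g\|_{\mathcal H^{m_1}}\le1$, then $\|g\|_2\le h\|g'\|_2\le Ch\|g\|_2^{1-1/m_1}$. The proof of Theorem 2 then lets us replace $\lambda_1$ and $\lambda_2$ by $h^{2m_1}$ in all upper bounds. For such bases, quasi-uniform grids match random ones.

## 5 Conclusion and Limitations

We have found the minimax risk of both models up to constants. A grid enters only through the quantities (2.1), and random sampling protects against an unfavorable relation between the grid and the basis.

The results have several limits. The curves are recorded without measurement error. Tuning uses the smoothness and moment parameters, and the estimators are global optimizers for which we give no efficient algorithm. The BEW network has quantized first-layer weights and polynomial depth. Our lower bounds treat a design that is common to all subjects. Finally, Theorem 3(ii) concerns $\mathcal P_1$, and restricting the correlations of the coefficients may lower its discretization term.

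## A Technical Proofs

We write $m=m_1$, and $|\cdot|$ denotes the Euclidean norm.

### A.1 Preliminary Lemmas

Lemmas 1 and 2 are variants of standard arguments. The two counts in Lemma 2 follow Bartlett et al. (2019) and Goldberg and Jerrum (1995).

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent with $n^{-1}\sum_i\mathbb E|Z_i|^r\le v^r$, and let $1\le k_0<n/2$. With probability at least $1-3e^{-k_0}$,*
$$\Big|\mathsf T_{k_0}(Z)-n^{-1}\sum_i\mathbb EZ_i\Big|\le6e^2v(k_0/n)^{1/r'}.$$

*Proof.* Put $\tau=v(e^2n/k_0)^{1/r}$, so that $\sum_i\mathbb P(|Z_i|>\tau)\le k_0e^{-2}$. The probability that at least $k_0$ of the $|Z_i|$ exceed $\tau$ is at most $(k_0e^{-2})^{k_0}/k_0!\le e^{-k_0}$. Otherwise $n\mathsf T_{k_0}(Z)$ is within $2k_0\tau$ of $\sum_i\bar Z_i$, where $\bar Z_i$ is $Z_i$ clipped to $[-\tau,\tau]$.

The bias of this sum is at most $nv^r\tau^{1-r}\le k_0\tau$. Its variance is at most $nv^r\tau^{2-r}\le k_0\tau^2$. By Bernstein's inequality, it is within $3k_0\tau$ of its mean with probability at least $1-2e^{-k_0}$. The total error is at most $6k_0\tau/n$. □

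**Lemma 2.** *If the architecture has $N_h$ hidden units, then $CS\min\{L\log(nS),\,N_h+\log n\}$ is a complexity bound for $\mathcal F(S,L,R)$ and for each of its subclasses.*

*Proof.* Any $N$ polynomials $p_i$ of degree at most $\ell$ in $S$ variables produce at most $2(2eN\ell)^S$ vectors $(1\{p_i>0\})_{i\le N}$ (Anthony and Bartlett, 1999, Theorem 8.3). Cut $[-R,R]$ by at most $Cn$ thresholds into intervals of length at most $1/n$. It suffices to count the outcomes of comparing the $2n$ unclipped outputs with these thresholds.

Once the activation patterns of the earlier layers are fixed at all inputs, the preactivations of the next layer are polynomials of degree at most $L+1$ in the parameters. Applying the count once per layer gives the first bound.

For the second, list for each input and each of the $2^{N_h}$ activation patterns the polynomials for all preactivations and for the output minus each threshold. Their signs determine the true pattern, layer by layer, and then the comparisons. There are at most $2n2^{N_h}(N_h+Cn)$ of them, so one application of the count suffices. □

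The next two lemmas build the unfavorable basis. Mixing localized functions by flat matrices goes back to Ciesielski (1968), and spreading one function over many basis elements goes back to Olevskii (1975). The recursion in Lemma 3 is of Rudin–Shapiro type.

**Lemma 3.** *Let $N$ be a power of two and $z\in\mathbb R^N$. There is an orthogonal matrix $Q$ with $\max_{a,b}|Q_{ba}|\le\sqrt{2/N}$ and $\|Qz\|_\infty\le\sqrt{2/N}\,|z|$.*

*Proof.* We first show that each $z\in\mathbb C^N$ admits a unitary $Q$ with $|Q_{ba}|=N^{-1/2}$ and $|(Qz)_b|=N^{-1/2}|z|$ for all $a,b$. This is trivial for $N=1$. Split $z$ into halves $z_1,z_2$ and take their matrices $Q_1,Q_2$. Multiply the rows of $Q_2$ by unimodular numbers so that $\operatorname{Re}\{(Q_1z_1)_b\overline{(Q_2z_2)_b}\}=0$ for every $b$. Then
$$Q=\frac1{\sqrt2}\begin{pmatrix}Q_1&Q_2\\Q_1&-Q_2\end{pmatrix}$$
has both properties. For the real statement with $N\ge2$, identify $\mathbb R^N$ with $\mathbb C^{N/2}$. □

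**Lemma 4.** *For every fixed grid $T$, there is an orthonormal basis with $\varphi_1=1$ that satisfies A2 with a universal constant $B_0$, and there is a function $g$ vanishing on $T$, such that*
$$\|g\|_{\mathcal H^m}=1,\qquad\|g\|_2^2\ge c\lambda_1(T),\qquad\Big(\int_0^1g\Big)^2\ge c\lambda_2(T).$$

*Proof.* Take a $C^1$ Daubechies scaling function $\phi$ and wavelet $\psi$, both supported in $[0,N_0]$, with $\int\phi=1$. The constant $1$ and the periodized wavelets $\psi_{l,a}$, with $l\ge0$ and $0\le a<2^l$, form an orthonormal basis of $L_2[0,1]$ (Daubechies, 1992, Section 9.3). Compact support gives
$$\sum_a|\psi_{l,a}|\le C2^{l/2},\qquad\sum_a|\psi_{l,a}'|\le C2^{3l/2}.\tag{A.1}$$
The constants in Steps 1–3 are universal. Put $K=\Sigma_3^{-1/3}\ge1$, so that every spacing $\Delta_\nu=t_\nu-t_{\nu-1}$ is at most $1/K$.

**Step 1: a function that the grid misses.** Choose $l_\nu$ with $N_0+2\le2^{l_\nu}\Delta_\nu<2(N_0+2)$. Then choose an integer $a_\nu$ with $2^{-l_\nu}[a_\nu,a_\nu+N_0]\subset(t_{\nu-1},t_\nu)$. Let
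$$g_0(t)=\sum_{\nu=1}^M2^{-l_\nu}(\phi+\psi)(2^{l_\nu}t-a_\nu).$$
The summands have disjoint supports and vanish on $T$. Hence $\langle g_0,\psi_{l_\nu,a_\nu}\rangle=2^{-3l_\nu/2}$ and
$$\|g_0\|_2\asymp K^{-3/2},\qquad\int g_0\asymp\Sigma_2,\qquad\|g_0\|_\infty\le C/K,\qquad\|g_0'\|_\infty\le C .$$

**Step 2: two directions to exchange.** Choose $l_*\ge1$ with $K<2^{l_*}\le2K$. Every $l_\nu$ exceeds $l_*$. The projection $w$ of $g_0$ onto the levels above $l_*$ therefore has $\|w\|_2^2\ge\sum_\nu2^{-3l_\nu}\ge cK^{-3}$. By (A.1),
$$\|g_0-w\|_\infty\le CK^{1/2}\|g_0\|_2,\qquad\|(g_0-w)'\|_\infty\le CK^{3/2}\|g_0\|_2.$$
Let $v=w/\|w\|_2$, and let $u$ be a unit vector in level $l_*$ that is orthogonal to $g_0$. These bounds and (A.1) show that $z=v-u$ satisfies
$$\|z\|_2^2=2,\qquad\|z\|_\infty\le CK^{1/2},\qquad\|z'\|_\infty\le CK^{3/2}.\tag{A.2}$$

**Step 3: the basis.** At each level $l$, apply Lemma 3 to the coefficient vector of $z$, which has norm at most one. Put $e_1=1$ and $e_{2^l+1+b}=\sum_aQ_{ba}\psi_{l,a}$ for $0\le b<2^l$. This is an orthonormal basis, and (A.1) gives $\|e_k\|_\infty\le C$ and $\|e_k'\|_\infty\le Ck$. Moreover, $\langle e_k,z\rangle=0$ for $k\le2^{l_*}$, and $|\langle e_k,z\rangle|\le\sqrt{2/K}$ for all $k$.

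The reflection $Ox=x-\langle x,z\rangle z$ exchanges $u$ and $v$ and fixes their orthogonal complement. Define $\varphi_k=Oe_k$. Only elements with $k>K$ change. By (A.2), each changes by at most $C$ in supremum norm, and its derivative changes by at most $CK\le Ck$. Thus A2 holds and $\varphi_1=1$.

**Step 4: smoothness in the new basis.** The function $g_0-w$ is orthogonal to $u$ and $v$. So $Og_0=g_0-w+\|w\|_2u$ lies in the span of $e_1,\dots,e_{2^{l_*+1}}$. Consequently $g_0$ lies in the span of $\varphi_1,\dots,\varphi_{2^{l_*+1}}$, and $\|g_0\|_{\mathcal H^m}\le(4K)^m\|g_0\|_2$. The function $g=g_0/\|g_0\|_{\mathcal H^m}$ then has $\|g\|_2^2\ge cK^{-2m}$ and $(\int g)^2\ge c\Sigma_2^2K^{3-2m}$, as required. □

We enlarge $B_0$ so that it also covers the trigonometric basis, for which we need one more fact. Fix a smooth nonzero $\chi\ge0$ supported in $(0,1)$. Any sum $g$ of distinct functions $\chi(Nt-a)$, with integers $0\le a<N$, satisfies
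$$\|g\|_{\mathcal H^m}\le CN^m\|g\|_2.\tag{A.3}$$
For integer $m$ this follows by differentiation and Parseval's identity. Hölder's inequality gives the remaining cases.

**Lemma 5.** *For $|\theta|\le C_\epsilon/6$ there are laws $P_\theta$ on $\mathbb R$, with mean $\theta$ and $r$-th absolute central moment at most $C_\epsilon^r$, whose Hellinger distances satisfy*
$$H^2(P_\theta,P_{\theta'})\le C(\theta-\theta')^2\max(|\theta|,|\theta'|)^{r'-2}.$$

*Proof.* Put $a=C_\epsilon/3$ and $\pi_\theta=|\theta/a|^{r'}\le1/4$. With probability $\pi_\theta$, let $Y$ be $\theta/\pi_\theta$ times a standard exponential variable. Otherwise let $Y=0$. Then $\mathbb EY=\theta$ and $\mathbb E|Y|^r\le2a^r$, which gives the moment bound.

Assume $|\theta'|\le|\theta|$. If $|\theta-\theta'|\ge|\theta|/2$, use $H^2\le4\pi_\theta$. Otherwise the parameters have the same sign, and the Fisher information between them is
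$$I(t)=\frac{\dot\pi_t^2}{\pi_t(1-\pi_t)}+\frac{(r'-1)^2\pi_t}{t^2}\le C|t|^{r'-2}.$$
The claim follows from $H\le\frac12\big|\int_{\theta'}^\theta\sqrt{I(t)}\,dt\big|$. □

### A.2 Proofs of Results in Section 2

**Proof of Theorem 1.** Since $\mathcal E\le4R^2$, we may assume $V\le n/10$. Put $w=(V/n)^{1/r'}$, so that $V/n\le w^2$. Write $f_i=f(\widehat{\boldsymbol\xi}_i)$ and $e(f)^2=n^{-1}\sum_i(f_i-F_0(\boldsymbol X_i))^2$. Fix $g_*\in\mathcal G$ whose risk is within $1/n$ of the infimum.

**Step 1: empirical error.** Condition on the curves, grids and shuffles, and take a $1/n$-net of size at most $e^V$. For $f,g$ in the net, let
$$Z_i^\pm=(g_i-f_i)(2Y_i-f_i-g_i)\pm4(|Y_i|+R)/n .$$
These variables bracket the loss differences of every pair within $1/n$ of $(f,g)$. Their average mean is $e(f)^2-e(g)^2+O(1/n)$, and $\mathbb E|Z_i^\pm|^r\le C(|f_i-g_i|+1/n)^r$. So Lemma 1 applies with $v=C\{e(f)+e(g)+1/n\}$. For sub-Gaussian noise and $k_0=0$, Hoeffding's inequality gives the same deviation bound with $r'=2$, outside probability $2e^{-3V}$.

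The map $\mathsf T_{k_0}$ is monotone in each coordinate. A union bound therefore shows that, with probability at least $1-6e^{-V}$, all $f,g\in\mathcal G$ satisfy
$$|\Gamma(f,g)-e(f)^2+e(g)^2|\le Cw\{e(f)+e(g)\}+\frac Cn\le\frac{e(f)^2+e(g)^2}{2}+Cw^2 .$$
On this event,
$$\tfrac12e(\widehat f)^2-\tfrac32e(g_*)^2-Cw^2\le\Gamma(\widehat f,g_*)\le\sup_g\Gamma(g_*,g)+\tfrac1n\le\tfrac32e(g_*)^2+Cw^2 .$$
Hence $e(\widehat f)^2\le6e(g_*)^2+Cw^2$.

**Step 2: population error.** Put $h_i=(f_i-F_0(\boldsymbol X_i))^2/(4R^2)\in[0,1]$, $G(f)=\sum_ih_i$ and $\mu(f)=\mathbb EG(f)$. Since $\mathbb Ee^{G(g_*)}\le e^{2\mu(g_*)}$, we have $G(g_*)\le2\mu(g_*)+V$ outside probability $e^{-V}$.

Let $h_i'$ and $G'$ come from an independent copy of the sample. If $\mu(f)\ge8$, Chebyshev's inequality gives $G'(f)\ge\mu(f)/2$ with probability at least $1/2$. Therefore
$$\mathbb P\{\exists f:\mu(f)>4G(f)+12V\}\le2\,\mathbb P\Big\{\exists f:\sum_i(h_i'-h_i)-\tfrac13\sum_i(h_i'+h_i)>4V\Big\}.$$
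Exchanging the two copies of subject $i$ preserves the joint law, so we may insert independent random signs in the first sum. Condition on both samples. Replacing $f$ by a net element changes the expression by at most $C$. For a fixed $f$, the exponential of $2/3$ times the expression has mean at most one, because $(h_i'-h_i)^2\le h_i'+h_i$. The right side is thus at most $Ce^{V-8V/3}$.

Combining the two steps proves the first bound. The second follows from Lemma 2 and $\inf_g\mathcal E(g)\le3(\mathcal E_{tr}+\mathcal E_{dis}+\mathcal E_{app})$. □

**Proof of Theorem 2.**

**Step 1: fixed design.** Let $g$ vanish on $T$ with $\|g\|_{\mathcal H^m}\le1$. By A2, Cauchy–Schwarz and $m>3/2$, every real $K>0$ satisfies
$$\|g'\|_\infty\le B\sum_kk|\langle g,\varphi_k\rangle|\le BK^{3/2}\|g\|_2+CK^{3/2-m}.$$
Also $|g(t)|\le\|g'\|_\infty\operatorname{dist}(t,T)$, so $\|g\|_2\le\Sigma_3^{1/2}\|g'\|_\infty$ and $\|g\|_1\le\Sigma_2\|g'\|_\infty$. Choose $K$ with $BK^{3/2}\Sigma_3^{1/2}=1/2$. Then $\|g'\|_\infty\le C\Sigma_3^{m/3-1/2}$, and
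$$\|g\|_2^2\le C\lambda_1(T),\qquad\|g\|_1^2\le C\lambda_2(T).$$
On $\mathcal H^m$, the map $I-\mathcal R_T$ is the orthogonal projection onto the functions vanishing on $T$. This proves (i).

It also shows that $\ell(x)=\langle x-\mathcal R_Tx,b\rangle$ has squared dual norm $\sum_kk^{-2m}\ell(\varphi_k)^2\le C\lambda_2(T)\|b\|_\infty^2$. Under (2.3), $\sum_k\mathbb E|\langle X,\varphi_k\rangle|<\infty$, so $\Pi_NX\to X$ uniformly, almost surely. The restrictions of $\mathcal H^m$ to $T$ form a closed subspace, so $\mathcal R_TX$ is defined and $\ell(\Pi_NX)\to\ell(X)$. Now (2.3) and Fatou's lemma prove (ii).

**Step 2: one update in the random design.** We treat both parts together. For (i), let $X=x$ have unit $\mathcal H^m$ norm and put $[Z]^2=\mathbb E\|Z\|_2^2$. For (ii), scale so that $R=1$ and put $[Z]^2=\sup_{\|b\|_2\le1}\mathbb E\langle Z,b\rangle^2$. In both cases $[\cdot]$ is a seminorm, and a deterministic operator increases it by at most its operator norm. Also $[X]\le1$, and $\rho=X-\Pi_KX$ has $[\rho]\le K^{-m}$.

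After shuffling, the interior points are i.i.d. Within a stage, put $u=\Pi_KX-\widehat x$ and $e=u+\rho$. The update (2.2) reads $u^+=u-(\alpha/K)e(\tau)\Phi_\tau$. Its mean given $X$ and the earlier points is
$$\bar u=u-\frac\alpha K\Pi_K(\omega u)-\frac\alpha K\Pi_K(\omega\rho).$$
On the range of $\Pi_K$, the map $u\mapsto\Pi_K(\omega u)$ is symmetric with spectrum in $[c_\omega,C_\omega]$, and $\alpha C_\omega\le1$. With $\vartheta=\alpha c_\omega/K$, we obtain $[\bar u]\le(1-\vartheta)[u]+C\vartheta K^{-m}$. By convexity,
$$[\bar u]^2\le(1-\vartheta)[u]^2+C\vartheta K^{-2m}.$$

We next claim that
$$[e(\tau)\Phi_\tau]^2\le2B^2C_\omega K\big([u]^2+K^{-2m}\big).$$
In case (i), this follows from $\|\Phi_\tau\|_2^2\le B^2K$. In case (ii), independence of $\tau$ and $e$ gives, for $\|b\|_2\le1$,
$$\mathbb E\{e(\tau)^2(\Pi_Kb)(\tau)^2\}\le C_\omega\sup_t\mathbb Ee(t)^2 .$$
Here $\mathbb Eu(t)^2=\mathbb E\langle u,\Phi_t\rangle^2\le B^2K[u]^2$. By (2.3) and Fatou's lemma, $\mathbb E\rho(t)^2\le B^2\sum_{k>K}k^{-2m}\le B^2K^{1-2m}$. This proves the claim.

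The increment $u^+-\bar u$ is conditionally centered. The choice of $\alpha$ therefore yields
$$[u^+]^2\le[\bar u]^2+(\alpha/K)^2[e(\tau)\Phi_\tau]^2\le(1-\vartheta/2)[u]^2+C\vartheta K^{-2m}.$$

**Step 3: all stages.** Let $E_l=[X-\widehat x]^2$ after stage $l$, with $E_{-1}\le1$. At the start of stage $l$ we have $u=\Pi_K(X-\widehat x)$, so $[u]^2\le E_{l-1}$. After $AK$ updates,
$$E_l\le2e^{-A\alpha c_\omega/2}E_{l-1}+C4^{-lm}\le\tfrac124^{-m}E_{l-1}+C4^{-lm}.$$
Thus $E_l\le C4^{-lm}$. The last complete stage $l\ge-1$ has $2^l\ge M/(4A)$, which proves both parts. □

### A.3 Proofs of Results in Section 3

**Proof of Theorem 3.**

**Step 1: upper bound.** We may assume that $n$ is large. For small $c_0$, the network $f$ of Lemma 6 belongs to the EW class, after padding with identity layers $x=\sigma(x)-\sigma(-x)$. Apply Theorem 2(i) conditionally on the curves. By B2,
$$\mathbb E|\widehat{\boldsymbol\xi}_i-\boldsymbol\xi_i|^2\le C\sum_j\lambda_1(T_{ij}).$$
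Lemma 6 and Jensen's inequality give $\mathcal E(f)\le CD^{-2m\gamma}+Cn^{-1}\sum_{i,j}\lambda_1(T_{ij})^\gamma$. By Lemma 2 we may take $V=Cn^{1/2}(\log n)^3$, so the statistical term is polynomially small. Theorem 1 proves (i). Since the risk is bounded, the upper bound in (ii) follows.

**Step 2: lower bound in $n$.** Let $N=8\lceil\log_2(2n)\rceil$. The Varshamov–Gilbert bound provides $2n$ vectors $w_a\in\{\pm1\}^N$ at mutual Hamming distances at least $N/8$. The curves $x_a=RN^{-m-1/2}\sum_{k\le N}w_{ak}\varphi_k$ have $\mathcal H^m$ norm at most $R$. Their mutual $L_2$ distances are at least $2\delta$, where $\delta=RN^{-m}/4$.

Let $X_1$ be uniform on these curves, and let the other components and the noise be zero. For small $c$, every function
$$F_0(\boldsymbol x)=c\sum_a\pm(\delta-\|x_1-x_a\|_2)_+^\gamma$$
is admissible, because the summands have disjoint supports. Draw the signs independently. With probability at least $1/2$, the test curve is absent from the training sample, and its sign is then independent of the data. The risk is thus at least $c\delta^{2\gamma}\asymp(\log n)^{-2m\gamma}$.

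**Step 3: lower bound in the grid.** Let $F_0(\boldsymbol x)=R\min(1,\|x_1\|_2^\gamma)$. Let $X_1$ equal $0$ or $Rg$ with equal probabilities, where $\|g\|_{\mathcal H^m}=1$. If $g$ vanishes on the test grid, the two cases give identical observations. Every predictor then has conditional risk at least $c\|g\|_2^{2\gamma}$.

For a fixed grid, take the basis and $g$ from Lemma 4. For the random design, take the trigonometric basis and $g$ proportional to $\chi(Mt)$. Then $\|g\|_2\ge cM^{-m}$ by (A.3), and the test grid misses $(0,1/M)$ with probability $(1-1/M)^{M-1}\ge1/e$. In both cases the risk is at least $c\lambda_1(T)^\gamma$. Together with Step 2, this proves (ii). □

### A.4 Proofs of Results in Section 4

**Proof of Theorem 4.**

**Step 1: complexity.** Writing $a_k=\eta_kz_k$ identifies $\mathcal A_D$ with the integer vectors satisfying $\sum_kz_k^2(k/D)^{2s}\le R^2D$. Hence
$$|\mathcal A_D|\le e^{R^2D}\prod_{k\le D}\sum_{z\in\mathbb Z}e^{-z^2(k/D)^{2s}}\le e^{R^2D}\prod_{k\le D}3(D/k)^s\le e^{CD}.$$
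For each choice of the first layer, the remaining network has $O(L)$ parameters and hidden units. The second bound in Lemma 2 gives the stated $V$.

**Step 2: approximation.** Round the $l$-th coefficient of $\beta_{jk}$ toward zero in $\eta_l\mathbb Z$ for $l\le D$, and discard the others. The resulting $\tilde\beta_{jk}$ has its coefficient vector in $\mathcal A_D$. It satisfies $\|\tilde\beta_{jk}\|_\infty\le C$ because $m_2>1/2$, and
$$\|\beta_{jk}-\tilde\beta_{jk}\|^2_{\mathcal H^{-m}}\le\sum_{l\le D}\eta_l^2l^{-2m}+R^2D^{-2s}\le CD^{-2s}.$$
The indices $\tilde U_{ijk}=\langle\mathcal R_{T_{ij}}X_{ij},\tilde\beta_{jk}\rangle$ are differences of first-layer units. Their errors are
$$\tilde U_{ijk}-U_{ijk}=\langle\mathcal R_{T_{ij}}X_{ij}-X_{ij},\tilde\beta_{jk}\rangle+\langle X_{ij},\tilde\beta_{jk}-\beta_{jk}\rangle .$$
By Theorem 2(ii) and (2.3), $\mathbb E|\tilde{\boldsymbol U}_i-\boldsymbol U_i|^2\le C\sum_j\lambda_2(T_{ij})+CD^{-2s}$.

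We may assume that $L$ exceeds a constant. Take the network $g$ of Lemma 7 with $\delta=CL^{-2p/d}$. Considering separately whether or not $|\tilde{\boldsymbol U}_i-\boldsymbol U_i|\le1$, we get
$$|g(\tilde{\boldsymbol U}_i)-h_0(\boldsymbol U_i)|\le C\delta(2+|\boldsymbol U_i|)^{\kappa/2}+C|\tilde{\boldsymbol U}_i-\boldsymbol U_i| .$$
Assumption C2 and Theorem 1 now prove (i). The stated $D$ and $L$ give the upper bound in (ii).

**Step 3: lower bounds in $n$.** We reveal the full curves and let $Y$ have the conditional law $P_{F_0(\boldsymbol X)}$ of Lemma 5. We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Suppose that $F_w=\sum_aw_aG_a$ for sign vectors $w$, where the $G_a(\boldsymbol X)$ are orthogonal. Suppose also that changing one sign moves the law of one observation by at most $1/n$ in squared Hellinger distance. Then the minimax risk is at least $c\sum_a\mathbb EG_a^2$.

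In the constructions below, unspecified curves and index functions are zero. The constant $c_1>0$ is small enough for C1–C3 and Lemma 5 to apply.

For the first term, let $N=\lceil n^{1/(r's+1)}\rceil$. With independent random signs $\zeta_k$, put
$$X_1=c_1N^{-m}\sum_{k\le N}\zeta_k\varphi_k,\qquad\beta_{11}=c_1N^{-m_2-1/2}\sum_{k\le N}w_k\varphi_k .$$
Then $|U_{11}|\le c_1^2$. Take a smooth link equal to $c_1u_1$ on $[-1,1]^d$, so that $F_w=c_1^3N^{-s-1/2}\sum_kw_k\zeta_k$. Khintchine's inequality gives $\mathbb E|F_w|^{r'-2}\le CN^{-s(r'-2)}$. By Lemma 5, neighboring laws have squared Hellinger distance at most $Cc_1^6N^{-r's-1}\le1/n$. The risk is therefore at least $cN^{-2s}$.

For the second term, let $X_j=c_1\sum_{k\le d_j}\zeta_{jk}\varphi_k$ with independent uniform $\zeta_{jk}\in[0,1]$, and let $\beta_{jk}=c_1\varphi_k$. Then $\boldsymbol U$ is uniform on $[0,c_1^2]^d$. Divide this cube into $N^d$ congruent cubes, where now $N=\lceil n^{1/(r'p+d)}\rceil$. Let $G_a$ be a rescaled smooth bump of height $c_2N^{-p}$ in cube $a$. For small $c_2$, all signed sums satisfy C1, and neighboring laws have squared Hellinger distance at most $Cc_2^{r'}N^{-d-r'p}\le1/n$. The risk is at least $cN^{-2p}$.

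**Step 4: lower bound in the grid.** Use a basis with $\varphi_1=1$. Let $X_1=c_1\sum_kk^{-m}\zeta_k\varphi_k$ with independent standard normal $\zeta_k$. Take $\beta_{11}=c_1$, $h_0(\boldsymbol u)=R\sin u_1$ and zero noise. Given the test grid and the values on it, $U_{11}$ is normal with some variance $v\le1$. Given the grid, its conditional mean $\mu$ is a centered normal variable.

Suppose that $g$ vanishes on the grid and $\|g\|_{\mathcal H^m}=1$. Then $Z=\sum_kk^m\langle g,\varphi_k\rangle\zeta_k$ is standard normal and $\operatorname{Cov}(Z,X_1(t))=c_1g(t)$. So $Z$ is independent of the observed values, and
$$v\ge\operatorname{Cov}(Z,U_{11})^2=c_1^4\Big(\int g\Big)^2.$$
By Cauchy–Schwarz and Gaussian integration by parts, the conditional variance of $\sin U_{11}$ is at least $ve^{-v}\cos^2\mu$. Since $\mathbb E\cos^2\mu\ge1/2$, every predictor has risk at least $c(\int g)^2$ given the grid.

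For a fixed grid, Lemma 4 gives the lower bound $c\lambda_2(T)$. For the random design, use the trigonometric basis. Among the $2M$ open cells of length $1/(2M)$, at least $M$ contain no grid point. Take $g$ proportional to the sum of $\chi(2Mt-a)$ over these cells. By (A.3), $\int g\ge cM^{-m}$ for every realization of the grid. Together with Step 3, this proves (ii). □

### A.5 Network Approximation Lemmas

Both constructions take a minimum of upper envelopes, as in McShane's extension formula.

**Lemma 6.** *Under A1(ii) and B1, there is a network $f$ of width at most $e^{CD}$ and depth at most $CD$, clipped to $[-R,R]$, with the following property. For every $v\in\mathbb R^{qD}$ and every $\boldsymbol x$ with leading coefficients $\boldsymbol\xi$ and $\rho^2=\sum_j\|x_j\|_{\mathcal H^m}^2<\infty$,*
$$|f(v)-F_0(\boldsymbol x)|\le C\{D^{-m}(1+\rho)+|v-\boldsymbol\xi|\}^\gamma .$$

*Proof.* Put $\varepsilon=D^{-m}$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. The ellipsoid $\{v:\sum_{j,k}k^{2m}v_{jk}^2\le1\}$ contains the ball of radius $\varepsilon$. By comparing volumes, it has an $\varepsilon$-net $\mathcal Z_0$ of size at most $3^{qD}(D^D/D!)^{mq}\le e^{CD}$. Let $\mathcal Z=\bigcup_{l=0}^J2^l\mathcal Z_0$.

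Take a $1/2$-net $\mathcal U$ of the unit sphere with at most $5^{qD}$ points. Then $N(v)=2\max_{u\in\mathcal U}u^\top v$ lies between $|v|$ and $2|v|$. Define
$$f_0(v)=\min_{z\in\mathcal Z}\ \min_{\delta\in\{1,2^{-1},\dots,2^{-J}\}}\big\{F_0(z)+R\delta^\gamma+R\delta^{\gamma-1}N(v-z)\big\},$$
and let $f$ be its clipped version.

Since $t^\gamma\le\delta^\gamma+\delta^{\gamma-1}t$ for $t\ge0$, we have $f_0\ge F_0$ on $\mathbb R^{qD}$. Put $t=\max\{\varepsilon,\operatorname{dist}(v,\mathcal Z)\}$. If $t\le1$, choosing the nearest $z$ and $\delta\le t\le2\delta$ gives $f_0(v)\le F_0(v)+6Rt^\gamma$. If $t>1$, the clipped error is at most $2R$. Hence $|f(v)-F_0(v)|\le6Rt^\gamma$ for all $v$.

If $\rho\le2^J$, then $\operatorname{dist}(\boldsymbol\xi,\mathcal Z)\le\varepsilon\max(1,2\rho)$, and truncation moves $\boldsymbol x$ by at most $\varepsilon\rho$. The claimed bound then follows from B1. If $\rho>2^J$, then $\varepsilon\rho>1$ and the bound is trivial.

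Finally, $f_0$ is a minimum of maxima of at most $e^{CD}$ affine functions in total. Binary trees built from $\max(a,b)=\sigma(a-b)+\sigma(b)-\sigma(-b)$ realize it with the stated width and depth. □

**Lemma 7.** *Let C1 hold, $\kappa>2p$ and $0<\delta\le1$. There is a network $g$ of width $27d+33$ and depth at most $C\delta^{-d/(2p)}$ such that $|g|\le R$ and*
$$|g(\boldsymbol u)-h_0(\boldsymbol u)|\le C\delta(1+|\boldsymbol u|)^{\kappa/2}\quad\text{for all }\boldsymbol u\in\mathbb R^d .$$

*Proof.* By Theorem 1 of Siegel (2023), networks of width $25d+31$ and depth $L$ approximate any $h\in W^{p,\infty}([0,1]^d)$ uniformly within $C\|h\|_{W^{p,\infty}}L^{-2p/d}$.

Put $\delta_l=\delta2^{l\kappa/2}$, and let $J$ be the first $l\ge0$ with $\delta_l\ge1$. After rescaling, we obtain for each $l\le J$ a network $g_l$ within $\delta_l$ of $h_0$ on $[-2^{l+1},2^{l+1}]^d$. Its depth is $L_l=\lceil C(2^{lp}/\delta_l)^{d/(2p)}\rceil$. Clip $g_l$ to $[-R,R]$ and put
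$$g(\boldsymbol u)=\min\Big[R,\ \min_{0\le l\le J}\big\{g_l(\boldsymbol u)+\delta_l+2R\,\sigma(\|\boldsymbol u\|_1-2^l)\big\}\Big].$$
Term $l$ is at least $h_0$ when $\|\boldsymbol u\|_1\le2^l+1$, and it is at least $R$ otherwise. Thus $h_0\le g\le R$. When $\|\boldsymbol u\|_1\le2^l$, term $l$ is at most $h_0+2\delta_l$. When $\|\boldsymbol u\|_1>2^J$, we have $g-h_0\le2R\le2R\delta\|\boldsymbol u\|_1^{\kappa/2}$. These facts give the error bound.

Evaluate the networks $g_l$ one after another, carrying $\boldsymbol u$ in $2d$ units and the running minimum in two units. Clipping and updating the minimum take two more layers for each $l$. Since $\kappa>2p$, the total depth is
$$\sum_{l\le J}(L_l+2)\le C\delta^{-d/(2p)}+3(J+1)\le C\delta^{-d/(2p)}.\qquad\square$$
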